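# ON THE LIMITS OF MINIMAL VARIANCE DISCRIMINANTS FOR TWO CLASSES OF BINARY RANDOM VARIABLES SEPARATED BY THEIR MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number $d$ of features is large, a discriminant must often be built from moments of low order. The minimal variance method of Jones minimizes, over a linear family of functions, a weighted sum of the two class variances at a fixed difference of the class means. We determine how much can be gained by enlarging or changing the family. The features are binary, and the means and covariances of the classes already guarantee that a quadratic rule makes no errors, or almost none. The family is arbitrary, but it is fixed before the classes are given.

First we consider classes lying on two hyperplanes which have no binary point in common. In terms of a range parameter $R$, polynomials of degree $n$ always attain a Fisher ratio of at least $(n-1)^2/R^2$. Then we show that no linear family of the same dimension guarantees more than $(1+o(1))n^2/R^2$, provided $n\to\infty$, $n=o(d)$ and $n^3\le R\le 2^n$. Finally, for an absolute constant $c>0$ and large $d$, we take any family of dimension at most $2^{cd}$ containing the affine functions. We construct classes for which the Gaussian discriminant has error at most $2^{-cd}$, while every minimal variance solution with nonnegative weights has error at least $\frac12-2^{-cd}$ at every threshold.

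## CONTENTS

I. Introduction
II. Classes Separated by Their Moments
III. Polynomial Discriminant Functions
IV. Arbitrary Families of Discriminant Functions
V. The Probability of Error

## I. INTRODUCTION

Let $\omega_1$ and $\omega_2$ be equally likely classes, and let the observation be a vector $X=(x_1,\dots,x_d)$ in $\Omega=\{0,1\}^d$. Write $P_i$, $M_i$ and $\Sigma_i$ for the distribution, mean and covariance matrix of $X$ under $\omega_i$. For a real function $f$ on $\Omega$, let $E_if$ and $V_i(f)$ be its mean and variance under $\omega_i$, and put $\Delta(f)=E_2f-E_1f$.

Jones [1] asks how to discriminate when only moments of low order are reliable. He begins with the Gaussian discriminant $G$, given by

$$2G(X)=(X-M_2)^t\Sigma_2^{-1}(X-M_2)-(X-M_1)^t\Sigma_1^{-1}(X-M_1)+\ln|\Sigma_2|-\ln|\Sigma_1| ,$$

which chooses $\omega_1$ when $G>0$. To improve on it he takes a family $\mathcal F$ of functions and solves the problem

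$$\text{minimize }\ \beta V_1(f)+(1-\beta)V_2(f)\quad\text{over } f\in\mathcal F \text{ with } \Delta(f)=1. \tag{1}$$

A threshold is then applied to this *minimal variance solution*. Here $0\le\beta\le1$, and a *family* will always be a linear space of functions containing the constants.¹ For affine functions the method goes back to [2]. The related problem of minimizing $\sqrt{V_1}+\sqrt{V_2}$ gives the affine rule with the best worst-case guarantee over distributions on $\mathbb R^d$ with given means and covariances [3]. Jones applies (1) to quadratics, to polynomials of higher degree, and to sums of marginal discriminants.

Suppose the moments do contain enough information for perfect discrimination. Will the method recover it if the family is large enough, or well enough chosen? We allow the method exact means and variances for all members of the family, whatever moments these require. We shall first find what polynomials guarantee. We then prove that, over a wide range of parameters, no family of the same dimension guarantees asymptotically more. Finally we show that even with exponentially many terms the solution may be no better than a coin toss, on classes for which $G$ is almost perfect.

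The closest earlier results belong to complexity theory. Sherstov [4], [5] constructs halfspaces which polynomials of degree proportional to $d$ can barely approximate, and our Lemma 1 is his device. A function defined on only part of $\Omega$ can be a quotient of polynomials of bounded degree and still require approximating polynomials of high degree [6]. Lower bounds for arbitrary linear families are given in [7] and [8], by arguments which measure the approximating function on the whole cube or under one common distribution. Our classes occupy thin sets which change from one instance to the next, and a discriminant may be arbitrarily large elsewhere. The proof of Theorem 3 overcomes this difficulty and yields the sharp leading constant.

¹ Jones also admits a negative weight on one variance. Theorems 2 and 3 bound every member of the family, and so cover that case. Theorem 4 is proved only for $0\le\beta\le1$.

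## II. CLASSES SEPARATED BY THEIR MOMENTS

**Def. 1:** Let $R>1$. The pair $P_1,P_2$ is *separated with range $R$* if there are affine functions $u$ and $v$ such that

$$u^2+v^2\ge1\ \text{ on }\Omega,\qquad E_1u^2=E_2v^2=0,$$

and $u^2+v^2\le R^2$ on the supports of $P_1$ and $P_2$.

The two expectations depend only on the means and covariances. Hence the quadratic rule which chooses $\omega_1$ when $u^2<v^2$ makes no errors for *any* two distributions on $\Omega$ with these means and covariances. If the first four moments are given, we need not even be told that the features are binary, since this follows from $E_i(x_j^2-x_j)^2=0$.

If $u$ and $v$ have no common zero in $\mathbb R^d$, their hyperplanes are parallel and $u$ itself has zero variance in both classes. The case of interest is that in which the hyperplanes cross, but not at a binary point.

**Def. 2:** The *Fisher ratios* of a function and of a family are

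$$J(f)=\frac{\Delta(f)^2}{2\,(V_1(f)+V_2(f))},\qquad J(\mathcal F)=\sup_{f\in\mathcal F}J(f),$$

where $J(f)=0$ if $\Delta(f)=0$.

The minimum in (1) for $\beta=\frac12$ is $1/(4J(\mathcal F))$. By Chebyshev's inequality, a threshold midway between the class means of $f$ gives error at most $1/J(f)$. Let $\mathcal P_n$ denote the polynomials on $\Omega$ of degree at most $n$.

**Theorem 1** If the pair is separated with range $R$ and $n\ge2$, then

$$J(\mathcal P_n)\ \ge\ \sinh^2\!\left(\frac{2\lfloor n/2\rfloor}{R}\right)\ \ge\ \frac{(n-1)^2}{R^2}.$$

Proof: We use the classical extremal polynomial. Let $m=\lfloor n/2\rfloor$, let $T_m$ be the Chebyshev polynomial, and put

$$B(y)=T_m\!\left(\frac{R^2+1-2y}{R^2-1}\right)\Big/\,T_m\!\left(\frac{R^2+1}{R^2-1}\right).$$

The denominator equals $\cosh\!\big(m\ln\frac{R+1}{R-1}\big)$, which is at least $\cosh(2m/R)$. So $B(0)=1$, and $|B|\le\theta$ on $[1,R^2]$, where $\theta=1/\cosh(2m/R)$.

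The polynomial $f=B(v^2)-B(u^2)$ equals $B(v^2)-1$ on the first class and $1-B(u^2)$ on the second. Let $b$ be the average of $E_1B(v^2)$ and $E_2B(u^2)$. Then $\Delta(f)=2(1-b)$ and $V_1(f)+V_2(f)\le2(\theta^2-b^2)$. Since

$$\theta^2(1-b)^2-(1-\theta^2)(\theta^2-b^2)=(b-\theta^2)^2\ge0,$$

we obtain $J(f)\ge\theta^{-2}-1=\sinh^2(2m/R)$. The second inequality follows from $2m\ge n-1$. ∎

## III. POLYNOMIAL DISCRIMINANT FUNCTIONS

We now construct classes for which Theorem 1 is nearly an equality. Throughout this section and the next, $k\ge2$ is an integer and $R$ is an odd integer with

$$4k^2\le R\le2^k. \tag{2}$$

Let $I$ be the set of odd integers in $[-R,R]$. For a set $S$ of indices put $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$. These functions are orthonormal under the uniform distribution, and those with $|S|\le k$ span the polynomials of degree at most $k$.

The first lemma encodes a number from the large set $I$ in a small number of binary features.

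**Lemma 1**² There are an affine function $U$ on $\{0,1\}^{64k}$, taking only odd integer values, and probability distributions $\mu_t$ $(t\in I)$ with the following properties.

a) $U=t$ on the support of $\mu_t$.

b) If $f$ has degree $j\le k$, then $\int f\,d\mu_t$ agrees on $I$ with a polynomial in $t$ of degree at most $j$.

Proof: Let $m=32k$ and $\zeta=e^{2\pi i/R}$. Choose $a$ uniformly from $\{0,\dots,R-1\}^m$. With $x$ uniform on $\{0,1\}^m$, put

$$c_{\ell,S}=E_x\big[\chi_S(x)\,\zeta^{\ell\,a\cdot x}\big]=\prod_{j=1}^m\frac{1\pm\zeta^{\ell a_j}}2 .$$

For $1\le\ell<R$ the factors are independent and each has mean squared modulus $\frac12$. Hence $E_a|c_{\ell,S}|\le2^{-16k}$. There are at most $(16e)^{2k}<2^{11k}$ sets with $|S|\le2k$. Since $R\le2^k$, we may fix $a$ so that

$$\sum_{\ell=1}^{R-1}\ \sum_{|S|\le2k}|c_{\ell,S}|\le2^{-4k}<\tfrac13 . \tag{3}$$

Given $t\in I$, write $t=2r+1$, so that $|r|<R$. The function

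$$\phi(x)=\sum_{\ell=0}^{R-1}\zeta^{\ell(a\cdot x-r)}$$

equals $R$ when $a\cdot x\equiv r \pmod R$ and is zero otherwise. Consider the real matrix $\Gamma$, indexed by sets of size at most $k$, with entries

$$\Gamma_{S,T}=E_x[\phi\,\chi_S\chi_T]=\mathbf 1_{S=T}+\sum_{\ell=1}^{R-1}\zeta^{-\ell r}c_{\ell,S\triangle T}.$$

By (3), $\Gamma$ differs from the identity by less than $\frac13$ in the $\ell^1$ operator norm. Let $e$ be the unit vector indexed by the empty set. Then $b=\Gamma^{-1}e$ satisfies $\|b-e\|_1\le\frac12$, so $q=\sum_T b_T\chi_T\ge\frac12$ everywhere. Moreover $E_x[\phi q\chi_S]=(\Gamma b)_S=\mathbf 1_{S=\emptyset}$ for $|S|\le k$. Thus $\phi q$ is a probability density whose moments of order at most $k$ are those of the uniform distribution.

Draw $x$ from this density. The number $w=(a\cdot x-r)/R$ is an integer with $-1<w<m+1$. Draw $z$ uniformly from the vectors in $\{0,1\}^m$ having exactly $w$ ones. Let $\mu_t$ be the distribution of $(x,z)$, and let

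$$U(x,z)=2\Big(a\cdot x-R\sum_jz_j\Big)+1 .$$

This gives a). For b), the conditional mean of $\prod_{j\in S}x_j\prod_{j\in T}z_j$ given $x$ is

$$\frac{w(w-1)\cdots(w-|T|+1)}{m(m-1)\cdots(m-|T|+1)}\ \prod_{j\in S}x_j .$$

This is a polynomial in $(x,t)$ of total degree at most $|S|+|T|$. If $|S|+|T|\le k$, its mean over $x$ may be computed under the uniform distribution, which does not depend on $t$. ∎

The second lemma recovers the value of a polynomial at $0$ from its values on $I$, using weights which are almost nonnegative.

**Lemma 2** There are real numbers $\lambda_t$ $(t\in I)$ such that $\sum\lambda_tA(t)=A(0)$ for every polynomial $A$ of degree at most $k$. With $\Lambda=\sum|\lambda_t|$, they satisfy

$$\Lambda^2-1\le\frac{k^2}{R^2}\Big(1+\frac{2k^2}R\Big),\qquad \sum|\lambda_t|\,t^2\le k^2 .$$

Proof: Put $\kappa=k^2/R\le\frac14$. Suppose $|A|\le1$ on $I$, and let $H$ be the maximum of $|A|$ on $[-R,R]$. Markov's inequality [9] gives $|A'|\le\kappa H$ on this interval. Every point of the interval is within distance $1$ of $I$, so $H\le1/(1-\kappa)$.

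The function $g(\theta)=A(R\sin\theta)$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality [9] gives $|g''|\le k^2H$. At $\theta_0=\arcsin(1/R)$ we have $|g(\pm\theta_0)|\le1$ and $\theta_0^2\le\tan^2\theta_0=1/(R^2-1)$. Taking a second difference,

$$|A(0)|\le1+\eta,\qquad \eta=\frac{k^2}{2(R^2-1)(1-\kappa)} .$$

By the Hahn–Banach theorem, the required weights exist with $\Lambda\le1+\eta$. Both $2/R^2$ and $\eta/2$ are at most $\kappa/32$. Therefore

$$\Lambda^2-1\le2\eta\Big(1+\frac\eta2\Big)\le\frac{k^2}{R^2}\Big(1+\frac{4\kappa}3\Big)\Big(1+\frac\kappa{32}\Big)^2\le\frac{k^2}{R^2}(1+2\kappa).$$

Finally $\sum\lambda_t=1$ and $\sum\lambda_tt^2=0$, so

$$\sum|\lambda_t|t^2=\sum(|\lambda_t|-\lambda_t)\,t^2\le(\Lambda-1)R^2\le\tfrac12(\Lambda^2-1)R^2\le k^2 .\qquad∎$$

**Def. 3:** For $d\ge128k$ the *crossing pair* is defined as follows. Choose $t\in I$ with probability $|\lambda_t|/\Lambda$. Draw two blocks of $64k$ features from $\mu_t\times\mu_t$ under $\omega_1$, and from $\mu_t\times\mu_{-t}$ under $\omega_2$. The remaining features are independent fair coins in both classes.

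Let $U$ and $U'$ be the function of Lemma 1 evaluated on the two blocks, and put

$$u=\tfrac12(U-U'),\qquad v=\tfrac12(U+U').$$

These are integers with an odd sum, so $u^2+v^2\ge1$ on $\Omega$. We have $(u,v)=(0,t)$ under $\omega_1$ and $(u,v)=(t,0)$ under $\omega_2$. The crossing pair is therefore separated with range $R$, and Lemma 2 gives

$$E_1v^2=E_2u^2\le k^2. \tag{4}$$

Define $h=\Lambda\operatorname{sgn}\lambda_U$ on the two supports and $h=0$ elsewhere. Then $E_ih=1$ and $V_i(h)=\Lambda^2-1$. Hence $|E_i(hf)-E_if|\le\sqrt{(\Lambda^2-1)V_i(f)}$, and for every function $f$,

$$|\Delta(f)|\le\sqrt{\Lambda^2-1}\,\sqrt{2(V_1(f)+V_2(f))}+|E_1(hf)-E_2(hf)|. \tag{5}$$

**Theorem 2** Assume (2) and $d\ge128k$. For the crossing pair, $E_1(hf)=E_2(hf)$ for all $f\in\mathcal P_k$, and

$$\frac{(k-1)^2}{R^2}\ \le\ J(\mathcal P_k)\ \le\ \frac{k^2}{R^2}\Big(1+\frac{2k^2}R\Big).$$

Proof: Average $f$ over $\mu_t\times\mu_{t'}$ and the fair coins. By Lemma 1 the result is a polynomial $F(t,t')$ of total degree at most $k$. By Lemma 2,

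$$E_1(hf)=\sum\lambda_tF(t,t)=F(0,0)=\sum\lambda_tF(t,-t)=E_2(hf).$$

The upper bound now follows from (5) and Lemma 2. The lower bound is Theorem 1. ∎

² The use of moment-matching distributions on the residue classes of a random linear form, with the quotient recorded by further binary variables, is due to Sherstov [4]. We prove the version needed here.

## IV. ARBITRARY FAMILIES OF DISCRIMINANT FUNCTIONS

One may hope to avoid Theorem 2 by using functions other than polynomials. A family tailored to a single pair will of course succeed on that pair. We show, however, that a random relabeling of the features defeats any family whose dimension is not too large. Put $C=2^{141}$.³

**Theorem 3** Assume (2) and $d\ge Ck$. Let $\mathcal F$ be any family with

$$\dim\mathcal F\le\Big(\frac d{Ck}\Big)^k .$$

Apply a uniformly random permutation to the features of the crossing pair. With probability at least $1-2^{-k}$, the resulting pair satisfies

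$$J(\mathcal F)\le\frac{k^2}{R^2}\Big(1+\frac{2k^2}R\Big)^2 .$$

Proof:⁴ Inner products and norms in this proof refer to the uniform distribution on $\Omega$. Let $N=128k$, and let $Y$ be the random set of $N$ positions occupied by the two blocks. Let $p_1,p_2$ be the class densities relative to the uniform distribution. They depend only on the features in $Y$, so $p_i\le2^N$. Also $p_1p_2=0$.

Put $W=h\,(p_1-p_2)$. By Theorem 2, $W$ is a linear combination of the $\chi_S$ with $S\subseteq Y$ and $|S|>k$. Consequently $W\chi_Y$ has degree less than $N-k$. For every $f\in\mathcal F$ the function $fW\chi_Y$ therefore lies in

$$\mathcal H=\operatorname{span}\{\,g\,\chi_T:\ g\in\mathcal F,\ |T|<N-k\,\}.$$

This space does not depend on the permutation. Let $\Pi$ be the orthogonal projection onto it. Then

$$|E_1(hf)-E_2(hf)|=|\langle fW\chi_Y,\chi_Y\rangle|\le\|fW\|\;\|\Pi\chi_Y\|. \tag{6}$$

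The first factor involves only the values of $f$ on the two supports:

$$\|fW\|^2\le2^N\Lambda^2\,(E_1f^2+E_2f^2). \tag{7}$$

For the second factor, the $\binom dN$ functions $\chi_Y$ are orthonormal, so $\sum_Y\|\Pi\chi_Y\|^2\le\dim\mathcal H$. For $1\le j\le N$ we have $\binom d{j-1}\big/\binom dj\le2N/d\le\frac12$. Thus

$$\sum_{j<N-k}\binom dj\le\Big(\frac{2N}d\Big)^k\binom dN .$$

The mean of $2^N\|\Pi\chi_Y\|^2$ over $Y$ is accordingly at most

$$2^{128k}\Big(\frac{256k}d\Big)^k\Big(\frac d{Ck}\Big)^k=2^{-5k}.$$

With probability at least $1-2^{-k}$ we have $2^N\|\Pi\chi_Y\|^2\le2^{-4k}\le R^{-4}$. On this event, (6) and (7) give

$$|E_1(hf)-E_2(hf)|\le\Lambda R^{-2}\,(E_1f^2+E_2f^2)^{1/2}\qquad\text{for all }f\in\mathcal F.$$

Add a constant to $f$ so that $E_1f+E_2f=0$, and write $V=V_1(f)+V_2(f)$. Then $E_1f^2+E_2f^2=V+\frac12\Delta(f)^2$. Since $\Lambda\le2$, inequality (5) becomes

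$$|\Delta(f)|\le\sqrt{\Lambda^2-1}\,\sqrt{2V}+2R^{-2}\big(\sqrt{2V}+|\Delta(f)|\big).$$

Again let $\kappa=k^2/R\le\frac14$. Lemma 2 gives $\sqrt{\Lambda^2-1}\le(k/R)(1+\kappa)$. The number $2R^{-2}$ is at most $(k/R)\kappa/4$ and at most $\kappa/32$. Hence

$$\sqrt{J(f)}\le\frac kR\cdot\frac{1+5\kappa/4}{1-\kappa/32}\le\frac kR(1+2\kappa).\qquad∎$$

**Def. 4:** The *best guarantee in dimension $D$* is

$$J^*(d,D,R)=\sup_{\dim\mathcal F\le D}\ \inf_{P_1,P_2}\ J(\mathcal F),$$

where the infimum is over all pairs on $\{0,1\}^d$ which are separated with range $R$.

**Corollary** Suppose $n\to\infty$, $n/d\to0$ and $n^3\le R\le2^n$. Then

$$J^*(d,\dim\mathcal P_n,R)=(1+o(1))\,\frac{n^2}{R^2},$$

and $\mathcal P_n$ attains this guarantee asymptotically.

Proof: Theorem 1 gives the lower bound. For the upper bound fix $0<\eta<1$ and let $k=\lceil(1+\eta)n\rceil$. Since $d/n\to\infty$, we eventually have $d\ge Ck$ and

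$$\dim\mathcal P_n\le(ed/n)^n\le\big(d/(Ck)\big)^k .$$

Let $R'$ be the largest odd integer not exceeding $R$. Then $k^2/R'\to0$ and $R'\le2^k$, so (2) eventually holds for $k$ and $R'$. A pair separated with range $R'$ is also separated with range $R$. Theorem 3 therefore gives $J^*\le(1+o(1))(1+\eta)^2n^2/R^2$. Now let $\eta$ tend to zero. ∎

³ We have not tried to reduce this constant.

⁴ Multiplying by a function of low rank which vanishes off the two classes follows the rank method of [10] and [11]. Multiplying by a parity function to exchange high and low degrees is familiar from [12].

## V. THE PROBABILITY OF ERROR

A small Fisher ratio does not by itself imply a large error. A variance may be inflated by rare values, and one might hope to repair the solution by choosing $\beta$ and the threshold from sample data. We now modify the example so that no choice of $\beta\in[0,1]$ or of threshold helps.

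**Theorem 4** There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $d\ge Ck$ and $2^{-k/14}\le\varepsilon<1$. There are distributions $Q_1,Q_2$ on $\Omega$, under both of which the features outside a set of $129k$ are independent fair coins, such that:

a) The Gaussian discriminant⁵ of $Q_1,Q_2$ has error at most $\varepsilon$ for every pair of distributions on $\Omega$ having the same means and covariances as $Q_1,Q_2$.

b) Let $\mathcal F$ be any family with $(d+1)\dim\mathcal F\le(d/(Ck))^k$, and permute the features of $Q_1,Q_2$ uniformly at random. With probability at least $1-2^{-k}$ the following holds. For every subfamily of $\mathcal F$ containing the affine functions, every $0\le\beta\le1$, every minimal variance solution $f$ in that subfamily, and every threshold, the error of $f$ lies between $\frac12-\varepsilon$ and $\frac12+\varepsilon$.

Proof: Put

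$$\delta=\frac{\varepsilon}{129k},\qquad\tau=\delta^4,\qquad\alpha=\delta^6,\qquad\rho=1-2\tau .$$

Let $R$ be an odd integer with $\delta^{-13}\le R\le\delta^{-13}+2$. Since $\delta^{-13}\le(129k)^{13}2^{13k/14}$, condition (2) holds for large $k$.

Let $P_1,P_2$ be the crossing pair, and let $\bar P=\frac12(P_1+P_2)$. In this proof $\bar E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm under $\bar P$. Let $\xi$ equal $-1$ on the support of $P_1$ and $+1$ on the support of $P_2$. Select $k$ of the fair coins, call them $y_1,\dots,y_k$, and put

$$s=\sum_{j=1}^k2^{-j}(2y_j-1).$$

Under $\bar P$ this affine function is independent of $(\xi,u,v)$. It is uniform on the odd multiples of $2^{-k}$ in $(-1,1)$, so $\bar Es=0$ and $\frac14\le\bar Es^2\le\frac13$. Define

$$dQ_1=(1-\rho\xi)(1-\alpha s)\,d\bar P,\qquad dQ_2=(1+\rho\xi)(1+\alpha s)\,d\bar P .$$

Thus each class receives a fraction $\tau$ of the other, and $s$ is given a very slight association with the class. Both densities lie between $\tau$ and $4$. From now on $E_i$, $V_i$, $\Delta$, $M_i$ and $\Sigma_i$ refer to $Q_1,Q_2$.

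We first prove a). The unused coins cancel from $G$, so we may work in dimension at most $129k\le1/\delta$. The bounds on the densities show that each covariance matrix is at most $4/\tau$ times the other. Hence

$$\big|\ln|\Sigma_2|-\ln|\Sigma_1|\big|\le\delta^{-1}\ln(4\delta^{-4})\le\delta^{-2}.$$

By (4), $E_1u^2=E_2v^2\le\tau k^2\le\delta^2/16$.

Write $D_i=(X-M_i)^t\Sigma_i^{-1}(X-M_i)$, and let $X\in\Omega$ have any distribution with mean $M_1$ and covariance $\Sigma_1$. The mean of $D_1$ is at most $1/\delta$, and $u$ is an integer. So with probability at least $1-2\delta$ we have both $D_1\le\delta^{-2}$ and $u=0$. In that case $|v|\ge1$, and the Cauchy–Schwarz inequality gives

$$D_2\ge\frac{(v-E_2v)^2}{V_2(v)}\ge\frac{16(1-\delta/4)^2}{\delta^2}\ge\frac4{\delta^2}.$$

Then $2G\ge(4-1-1)\delta^{-2}>0$, and the decision is correct. The second class is treated in the same way. Since $2\delta\le\varepsilon$, this proves a).

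For b), apply Theorem 3 to the family $\mathcal G$ spanned by the products of members of $\mathcal F$ with affine functions. This family does not depend on the permutation, and its dimension is at most $(d+1)\dim\mathcal F$. With probability at least $1-2^{-k}$, the square root of its Fisher ratio for $P_1,P_2$ is at most $2k/R\le\delta^{12}=\alpha^2$.

Now $\bar E(\xi g)$ is half the difference of the means of $g$ under $P_2$ and $P_1$, and the average of the two variances is at most $\|g\|^2$. So $|\bar E(\xi g)|\le\alpha^2\|g\|$ for $g\in\mathcal G$. Since $|s|\le1$, we obtain

$$|\bar E(\xi g)|\le\alpha^2\|g\|,\qquad|\bar E(\xi sg)|\le\alpha^2\|g\|\qquad\text{for all }g\in\mathcal F. \tag{8}$$

We shall show that the minimal variance solution is essentially $s$. For every function $g$,

$$\Delta(g)=2\bar E\big[(\rho\xi+\alpha s)\,g\big]. \tag{9}$$

In particular $\Delta(s)>0$. Multiply the solution $f$ by a positive number and add a constant, so that $\Delta(f)=\Delta(s)$ and $\bar Ef=0$. This does not change the set of threshold rules.

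Put $g=f-s$. Then $g$ belongs to the subfamily, $\bar Eg=0$ and $\Delta(g)=0$. By (8) and (9), $|\bar E(sg)|\le\alpha\|g\|$. Expanding the density of $Q_i$,

$$|E_i(sg)|\le|\bar E(sg)|+|\bar E(\xi sg)|+2\alpha\|g\|\le4\alpha\|g\|.$$

Also $|E_is|\le\alpha/3$ and $|E_ig|\le4\|g\|$. Therefore $|\mathrm{Cov}_i(s,g)|\le6\alpha\|g\|$ for $i=1,2$.

Adding a multiple of $g$ to $f$ preserves the constraint. Since $f$ is a minimizer,

$$\beta\,\mathrm{Cov}_1(f,g)+(1-\beta)\,\mathrm{Cov}_2(f,g)=0 .$$

The lower bound on the densities gives $V_i(g)\ge\tau\|g\|^2$. Substituting $f=s+g$, we find

$$\tau\|g\|^2\le\beta V_1(g)+(1-\beta)V_2(g)\le6\alpha\|g\|,$$

so $\|f-s\|\le6\delta^2$.

Fix a threshold $t$. The sets $A=\{f>t\}$ and $A_0=\{s>t\}$ can differ only where $|g|>\delta$ or $|s-t|\le\delta$. Since $2^{-k}\le1/R\le\delta$,

$$\bar P(A\triangle A_0)\le36\delta^2+\delta+2^{-k}\le3\delta .$$

By independence $\bar E(\xi\mathbf 1_{A_0})=0$, so $|\bar E(\xi\mathbf 1_A)|\le3\delta$. The rule which chooses $\omega_2$ on $A$ has error $\frac12-\frac12\Delta(\mathbf 1_A)$. By (9) this differs from $\frac12$ by at most $3\delta+\alpha\le\varepsilon$. The same holds if the two decisions are interchanged. ∎

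Two choices of the parameters are of particular interest. First let $k=\lfloor d/(2C)\rfloor$ and $\varepsilon=2^{-k/14}$. Then Theorem 4 applies to all families of dimension at most $2^k/(d+1)$. For large $d$ this gives the last statement of the abstract, with $c=1/(30C)$.

Second, fix $\varepsilon$ and an exponent $p$, and let $k$ be a sufficiently large constant. For large $d$, Theorem 4 then applies to all families of dimension at most $d^p$. In this case the classes are finitely dependent in the sense used in [1], since only a bounded number of features are dependent at all. The subfamily in b) may be chosen after the classes are known, so the principal axes discriminant of [1] is included.

Thus, in the range of the Corollary, the guarantee of the minimal variance method cannot be improved asymptotically by replacing polynomials with any other fixed family of the same dimension. Even a family of dimension $2^{cd}$ containing the affine functions may leave the method at the level of chance, although the first two moments already supply an almost perfect rule.

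⁵ The two distributions have the same support. If their covariance matrices are singular, $G$ is computed within the affine hull of this support. Every distribution with the same mean and covariance as one of the classes is concentrated on that hull.

## REFERENCES

1. L. K. Jones, "On Optimal Discriminants Between Two Classes of Random Variables in Terms of the Moments of Their Distributions," Technical Note 1979-22, Lincoln Laboratory, M.I.T. (1979).

2. T. W. Anderson and R. R. Bahadur, "Classification into Two Multivariate Normal Distributions with Different Covariance Matrices," Ann. Math. Statist. 33, 420-431 (1962).

3. G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya and M. I. Jordan, "A Robust Minimax Approach to Classification," J. Machine Learning Research 3, 555-582 (2002).

4. A. A. Sherstov, "Optimal Bounds for Sign-Representing the Intersection of Two Halfspaces by Polynomials," Combinatorica 33, 73-96 (2013).

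5. A. A. Sherstov, "The Hardest Halfspace," Computational Complexity 30 (2021).

6. V. Iyer et al., "On the Rational Degree of Boolean Functions and Applications," arXiv:2310.08004 (2023).

7. A. A. Sherstov, "The Pattern Matrix Method," SIAM J. Comput. 40, 1969-2000 (2011).

8. P. Kamath, O. Montasser and N. Srebro, "Approximate Is Good Enough: Probabilistic Variants of Dimensional and Margin Complexity," Proc. 33rd Conference on Learning Theory (2020).

9. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995).

10. A. A. Razborov, "Applications of Matrix Methods to the Theory of Lower Bounds in Computational Complexity," Combinatorica 10, 81-93 (1990).

11. T. Pitassi and R. Robere, "Strongly Exponential Lower Bounds for Monotone Computation," Proc. 49th ACM Symposium on Theory of Computing (2017).

12. R. Smolensky, "Algebraic Methods in the Theory of Lower Bounds for Boolean Circuit Complexity," Proc. 19th ACM Symposium on Theory of Computing, 77-82 (1987).
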